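# Learning Votes and other Networks of Half-Spaces in the Limit: Exact Thresholds for Iterative Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative learner sees one labeled example at a time and remembers nothing but its current hypothesis. Khazraei, Kötzing and Seidel showed that such a learner can identify the half-spaces of $\mathbb Z^d$. We determine how far this extends to Boolean combinations of half-spaces, for every $d\ge2$.

We first show that a class of such combinations, specified by its Boolean gates, is iteratively learnable from informant exactly when no two of its members differ in a single point. We then decide this condition for the standard gates. Intersections of $k$ half-spaces are learnable if and only if $k\le d$. Majority votes of an odd number $k$ of half-spaces are learnable if and only if $k\le 2d-3$. We also give exact thresholds for every other quorum, for linear decision trees and for counting modulo a prime power. The negative results hold even for non-computable learners.

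## 1. Introduction

We study the problem of identifying a set of lattice points from an infinite stream of labeled examples. A learner might be told that $(3,1)$ belongs to the set and $(-2,5)$ does not, and conjecture the half-plane $x_1\ge0$. After further examples it might prefer the quadrant $x_1,x_2\ge0$. In Gold's model [Gol67] the stream, called an *informant*, eventually labels every point. The learner succeeds if it settles on one correct description.

A learner that can reread all its data learns every uniformly decidable class in this way. An *iterative* learner [Wie76, LZ96] has access only to its previous hypothesis and the current datum. It may encode data in its hypothesis, but to converge it must eventually stop doing so. This is a real restriction; see [JLZ07] for iterative learning from informant. For uniformly decidable classes the restriction disappears if one example may be stored outside the hypothesis [LG02].

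Khazraei, Kötzing and Seidel [KKS20, Theorem 6.4] proved that the half-spaces of $\mathbb Z^d$ are iteratively learnable from informant. A half-space is a single threshold unit, and we ask how many units can be combined before their result fails. For $d\ge2$ we obtain the following answers.

| Concept class on $\mathbb Z^d$ | Iteratively learnable if and only if |
|---|---|
| intersections of $k$ half-spaces | $k\le d$ |
| all Boolean functions of $k$ half-spaces | $k\le d$ |
| majority votes of $k$ half-spaces, $k$ odd | $k\le 2d-3$ |
| at least $t$ out of $k$ half-spaces | $k-d<t\le d$ and $k\le 2d-2$ |
| linear decision trees of depth at most $r$ | $r\le d-1$ |
| any number of half-spaces, counted modulo a prime power $q$ | $q\le d$ |

Thus three half-planes under a majority gate are already unlearnable, while any number of them under a parity gate can be learned. Raising the dimension makes learning easier.

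Combinations of half-spaces have been studied in learning from counterexamples and queries [MT94, Heg94], in learning in the limit from positive data [JK01], and in PAC learning [APS26]. These works do not impose iterativeness. On the geometric side, neural networks of width at most $d$ with the usual continuous activations have no bounded decision regions [BDS18]. Our problem concerns the *difference* of two networks, and for majority votes the threshold lies near $2d$.

In Section 3 we show that learnability fails exactly when two networks differ in a single point. The negative direction builds on the use of two successive locking sequences in [KKS20, Lemma 3.1]. The positive direction uses identification by enumeration, so we make no claim about efficiency.

In Section 4 we apply this criterion to gates of low degree or with few inputs. In Section 5 we state our main result, the classification of votes, and construct the unlearnable examples. The matching lower bound on the size of such examples is proved in Section 6. Notation is fixed in Section 2.

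## 2. Iterative Learners and Networks of Half-Spaces

Unless stated otherwise, $d\ge2$. We regard subsets of $\mathbb Z^d$ as languages through a computable bijection with $\mathbb N$, and identify them with their characteristic functions. We write $[P]\in\{0,1\}$ for the truth value of $P$.

An *informant* for $L$ is an infinite sequence of pairs $(x,L(x))$ in which every $x\in\mathbb Z^d$ occurs. An *iterative learner* $M$ consists of an initial hypothesis and a partial computable update function, mapping a hypothesis and a datum to a hypothesis. Hypotheses are indices in some fixed numbering of languages, and $M(\sigma)$ is the hypothesis after the finite sequence $\sigma$.

The learner *learns* $L$ if, on every informant for $L$, its hypotheses are defined and converge to one index of $L$. We denote by $[\mathbf{ItInfEx}]$ the collection of classes all of whose members are learned by a single iterative learner.

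**Definition 2.1.** A *unit* is a function $h(x)=[a\cdot x\ge b]$ with *normal* $a\in\mathbb Z^d$ and $b\in\mathbb Z$. A *gate* is a function $f:\{0,1\}^k\to\{0,1\}$. A *network* consists of a gate and $k$ units, repetitions allowed, and computes $x\mapsto f(h_1(x),\dots,h_k(x))$. For a set $\mathcal F$ of gates, $\mathcal N_d(\mathcal F)$ is the class of subsets of $\mathbb Z^d$ computed by networks with a gate from $\mathcal F$.

We allow $a=0$, which gives the constant units; see also Remark 5.4. The complement of a unit is a unit, so strict inequalities are available. The class $\mathcal N_d(\mathcal F)$ is closed under substitution of integer affine maps $\mathbb Z^d\to\mathbb Z^d$, invertible or not.

**Definition 2.2.** A unit is *closed* if it has the form $[a\cdot x\ge0]$, and *open* if it has the form $[a\cdot x>0]$. A network is *homogeneous* if all its units are closed or open.

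At the origin, closed units have value $1$ and open units have value $0$. We evaluate homogeneous networks on all of $\mathbb R^d$. For $a\neq0$, the hyperplane $a\cdot x=0$ is said to *carry* the unit. The *chambers* of a finite set of hyperplanes are the components of the complement of their union.

Rational points are dense in every rational subspace, so the following holds.

$(*)$ Given finitely many integer linear forms and $x\in\mathbb R^d\setminus\{0\}$, there is a nonzero lattice point at which each form has the same sign ($-$, $0$ or $+$) as at $x$.

## 3. Learnability and Single-Point Differences

**Definition 3.1.** Two homogeneous networks are *twins* if they differ at $0$ and agree on $\mathbb R^d\setminus\{0\}$.

**Lemma 3.2.** *If two members of $\mathcal N_d(\mathcal F)$ differ on a finite nonempty set, then there are twins with gates in $\mathcal F$.*

*Proof.* Translate so that they differ at $0$, and substitute $Nx$ for $x$. For large $N$ the resulting networks differ at no other lattice point. If $N>|b|$, then on the lattice $[a\cdot Nx\ge b]$ equals $[a\cdot x\ge0]$ for $b\le0$, and $[a\cdot x>0]$ for $b>0$. So we may write both networks homogeneously. They are twins by $(*)$. ∎

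The next lemma isolates the argument of [KKS20, Lemma 3.1], which uses the locking sequences of [BB75].

**Lemma 3.3.** *Suppose that a class $\mathcal L$ has a member $A$ with the following property. For every finite $X$ there is $B\in\mathcal L$ agreeing with $A$ on $X$ such that, for every finite $Y$, there are $L,L'\in\mathcal L$ and a point $v$ satisfying:*

1. *$L$ and $L'$ agree with $B$ on $Y$;*
2. *$L$ and $L'$ differ exactly at $v$;*
3. *$A(v)\ne B(v)$.*

*Then no iterative learner, computable or not, learns $\mathcal L$.*

*Proof.* Suppose $M$ does. Every finite sequence consistent with some $C\in\mathcal L$ has a consistent extension after which no datum of $C$ changes the hypothesis. To find one, extend the sequence to an informant repeating each datum infinitely often, and wait for convergence.

Let $\sigma$ be such a sequence for $A$, and let $X$ be its set of points. Take $B$ for this $X$ and extend $\sigma$ to such a sequence $\sigma\tau$ for $B$. Let $Y$ be the set of points of $\sigma\tau$, and take $L,L',v$, named so that $L(v)=A(v)$ and $L'(v)=B(v)$.

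Let $I$ list the common data of $L$ and $L'$ on all points other than $v$. Then
$$\sigma\,(v,A(v))\,\tau\,I\qquad\text{and}\qquad\sigma\,\tau\,(v,B(v))\,I$$
are informants for $L$ and $L'$, respectively. On both, $M$ starts reading $I$ with the hypothesis $M(\sigma\tau)$. It therefore cannot succeed on both. ∎

**Example 3.4.** Intersections of $d+1$ half-spaces are not iteratively learnable. Take $A=\emptyset$ and $B=[x_1\ge m]$ with $m$ large. For large $n$, let $v=(m,-n,\dots,-n)$ and $L=\{x: x_i\ge v_i\text{ for all }i\}$. The additional inequality $\sum_i x_i>\sum_i v_i$ gives $L'=L\setminus\{v\}$.

In fact, any pair of twins produces such a configuration.

**Lemma 3.5.** *If there are twins with gates in $\mathcal F$, then $\mathcal N_d(\mathcal F)$ satisfies the hypothesis of Lemma 3.3.*

*Proof.* Let $F,F'$ be twins.

*Case 1: $F$ is not constant on $\mathbb R^d\setminus\{0\}$.* Consider the chambers of the hyperplanes of $F$. Some chamber $C$ has a point $u\ne0$ in its closure such that $F(u)$ differs from the value on $C$. Otherwise $F$ would be locally constant on the connected set $\mathbb R^d\setminus\{0\}$. By $(*)$ we may take $u\in\mathbb Z^d$. Choose also $w\in C\cap\mathbb Z^d$.

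Obtain $F_u$ from $F$ by replacing each unit $h$ whose normal is not orthogonal to $u$ by the constant $h(u)$. For these units $h(u)=h(w)$. Hence, for every fixed $x$ and all large $m,n$,
$$F(x+nu)=F_u(x),\qquad F_u(x+mw)=F(w).$$
Moreover, $F_u$ has the value $F(u)$ on the whole line $\mathbb Ru$.

Let $A$ be the constant $F(w)$. Given $X$, the function $B(x)=F_u(x+mw)$ agrees with $A$ on $X$ for large $m$. Fix such an $m$. Given $Y$, put
$$L(x)=F(x+mw+nu),\qquad L'(x)=F'(x+mw+nu).$$
These differ exactly at $v=-mw-nu$. For large $n$ we have $v\notin Y$, and both agree with $B$ on $Y$. Finally, $B(v)=F_u(-nu)=F(u)\ne A(v)$. All four functions belong to $\mathcal N_d(\mathcal F)$.

*Case 2: $F$ has the constant value $c$ on $\mathbb R^d\setminus\{0\}$.* Exchanging the twins if necessary, assume $F(0)=1-c$. Choose $u\in\mathbb Z^d$ with $a\cdot u\ne0$ for all nonzero normals $a$ of $F$, and let $D$ be the product of the numbers $|a\cdot u|$. Complete $u$ to a basis of $\mathbb R^d$ by vectors $u_1,\dots,u_{d-1}\in D\mathbb Z^d$. The network
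$$G(y,z)=F\Big(\sum_i y_iu_i+zu\Big),\qquad (y,z)\in\mathbb Z^{d-1}\times\mathbb Z,$$
has the value $1-c$ exactly at the origin.

Dividing by $|a\cdot u|$, we can write each nonconstant unit of $G$ as $[z\ge p(y)]$ or its complement, with $p$ an integer affine function. Since
$$\lfloor z/n\rfloor\ge p(y)\iff z\ge np(y),$$
the function $G(y,\lfloor z/n\rfloor)$ belongs to $\mathcal N_d(\mathcal F)$ for every $n\ge1$. It has the value $1-c$ exactly on the segment $\{0\}\times\{0,\dots,n-1\}$. Likewise, $G(y,0)$ has this value exactly on the line $\{0\}\times\mathbb Z$.

Let $A$ be the constant $c$. Using translations, let $B$ have the value $1-c$ exactly on a line $\{y_0\}\times\mathbb Z$ missing $X$. Let $L$ and $L'$ have this value exactly on $\{y_0\}\times\{-n,\dots,n\}$ and $\{y_0\}\times\{-n,\dots,n+1\}$, respectively. For large $n$ the three conditions hold with $v=(y_0,n+1)$. ∎

**Theorem 3.6.** *Let $d\ge2$ and let $\mathcal F$ be a nonempty computably enumerable set of gates. The following are equivalent.*

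1. *$\mathcal N_d(\mathcal F)\in[\mathbf{ItInfEx}]$.*
2. *Some iterative learner, not necessarily computable, learns $\mathcal N_d(\mathcal F)$.*
3. *There are no twins with gates in $\mathcal F$.*
4. *No two members of $\mathcal N_d(\mathcal F)$ differ in exactly one point.*

*Proof.* Clearly (1) implies (2). Lemmas 3.3 and 3.5 show that (2) implies (3). Twins differ in exactly one lattice point, so (3) and (4) are equivalent by Lemma 3.2.

Assume (3). By Lemma 3.2, distinct members differ in infinitely many points. Let $L_0,L_1,\dots$ be a uniformly decidable enumeration of the class. We use the familiar iterative form of identification by enumeration: start at $0$, and pass from $i$ to $i+1$ exactly when the current datum contradicts $L_i$. A correct index is never left. Every incorrect index is left, because at any time some counterexample has yet to appear. ∎

The criterion fails for $d=1$, where half-lines are learned by keeping the first datum and the nearest datum of opposite label. Twins remain twins on subspaces, so learnability in a dimension $d\ge2$ implies learnability in all higher dimensions.

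## 4. Gates of Low Degree or with Few Inputs

A *period* of a function $g$ on $\mathbb Z^d$ is a nonzero $u\in\mathbb Z^d$ with $g(x+u)=g(x)$ for all $x$. We use a standard argument with difference operators; compare [KS15].

**Lemma 4.1.** *Let $g$ be a finitely supported function from $\mathbb Z^d$ to a field. If $g$ is a finite sum of functions each having a period, then $g=0$. In particular, at least one of any two twins has no period.*

*Proof.* Induct on the number of summands, the empty sum being trivial. Let $u$ be a period of the last summand. Then $g(x+u)-g(x)$ is finitely supported and is a sum of fewer functions with periods, so it vanishes. Thus $g$ has a period and finite support, whence $g=0$. For the last assertion, consider the difference of the twins. ∎

**Theorem 4.2.** *Let $\mathcal F$ be as in Theorem 3.6. If, over one fixed field, every gate in $\mathcal F$ is a polynomial of degree less than $d$, then $\mathcal N_d(\mathcal F)\in[\mathbf{ItInfEx}]$.*

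*Proof.* A product of fewer than $d$ units has a period orthogonal to their normals. The difference of two networks is a linear combination of such products. By Lemma 4.1 its support is not a single point. ∎

A *linear decision tree* is a network whose gate is a decision tree. Let $\mathrm{MOD}_q$ consist of the gates, of every arity, that test whether the number of ones is divisible by $q$. Theorem 4.2 is sharp for both families.

**Corollary 4.3.**

1. *Linear decision trees of depth at most $r$ are iteratively learnable if and only if $r\le d-1$.*
2. *For a prime power $q$, the class $\mathcal N_d(\mathrm{MOD}_q)$ is iteratively learnable if and only if $q\le d$.*

*Proof.* A tree of depth $r$ has degree at most $r$. Let $q$ be a power of the prime $p$, and let $w$ be the number of ones in the input. Lucas' theorem and Vandermonde's identity give
$$[q\mid w]\equiv\binom{w+q-1}{q-1}=\sum_{j=0}^{q-1}\binom{q-1}{j}\binom wj\pmod p .$$
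Here $\binom wj$ is the elementary symmetric polynomial of degree $j$ in the inputs. Theorem 4.2 now yields both positive claims.

For the negative claims, put $h_0=[\sum_i x_i<0]$ and $h_i=[x_i>0]$ for $1\le i\le d$. These units are never all $1$, and they are all $0$ exactly at the origin.

If $q>d$, take $h_1,\dots,h_d$ and $q-d$ copies of $h_0$. Their sum is divisible by $q$ exactly at the origin. Hence both $\{0\}$ and $\emptyset$ belong to $\mathcal N_d(\mathrm{MOD}_q)$.

For trees, let $P_i$ indicate that $(h_0,\dots,h_d)=1^i0^{d+1-i}$, where $0\le i\le d+1$. For $0\le i\le d$, the function $E_i=P_i+P_{i+1}$ tests whether $h_j=1$ for all $j<i$ and $h_j=0$ for all $j>i$. The Boolean functions
$$F=\sum_{i\text{ even}}E_i,\qquad F'=\sum_{i\text{ odd}}E_i$$
satisfy $F-F'=P_0+(-1)^dP_{d+1}=[x=0]$.

To compute $F$, first query the units of odd index. For even $i<i'$, the tests $E_i$ and $E_{i'}$ require different values of $h_{i+1}$, so at most one test survives. If none does, output $0$. If $E_i$ does, finish evaluating it, which does not require $h_i$. This tree has depth at most $d$. Exchanging parities gives such a tree for $F'$. ∎

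We leave open the threshold for moduli that are not prime powers. To go beyond the degree bound, we read off units from the jumps of a network.

**Lemma 4.4.** *Let $F,F'$ be twins, and let $h=[a\cdot x>0]$ with $a\ne0$. Let $x\ne0$ lie on the hyperplane of $h$ and on no other hyperplane of either network. Suppose that $F(x^+)\ne F(x)$ for points $x^+$ near $x$ with $h(x^+)=1$.*

*Then each network contains $h$ or $1-h$. If both gates are monotone, then both networks contain $h$ or both contain $1-h$.*

*Proof.* The twins agree at $x$ and at $x^+$. From $x$ to $x^+$ the only units that can change are $h$, which increases, and $1-h$, which decreases. With a monotone gate, an increase of the output requires the former and a decrease requires the latter. ∎

**Theorem 4.5.** *The class of all Boolean functions of $k$ units is iteratively learnable if and only if $k\le d$.*

*Proof.* Example 3.4 covers $k>d$. Suppose $k\le d$ and $F,F'$ are twins. By Lemma 4.1 we may assume that $F$ has no period. Then it has $d$ units with independent normals, and its gate depends on every input.

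By independence, the hyperplane of each unit contains a nonempty relatively open set on which the other inputs make that unit decisive. By Lemma 4.4, $F'$ contains each unit of $F$ or its complement, and it has no room for other units. So both networks are functions of the same $d$ units. By independence again, the values of these units at $0$ are also attained at a nonzero point. Hence $F(0)=F'(0)$, a contradiction. ∎

## 5. Learning Votes of Half-Spaces

**Definition 5.1.** For $t,s\ge1$, a *$(t,s)$-vote* is a network with $k=t+s-1$ units that outputs $1$ when at least $t$ units are $1$. Equivalently, it outputs $0$ when at least $s$ units are $0$.

Our main result classifies these networks.

**Theorem 5.2.** *Let $d\ge2$. The class of $(t,s)$-votes on $\mathbb Z^d$ is in $[\mathbf{ItInfEx}]$ if and only if*
$$t\le d,\qquad s\le d,\qquad t+s\le 2d-1 .$$

**Corollary 5.3.** *Intersections of $k$ half-spaces are iteratively learnable if and only if $k\le d$, and the same holds for unions. For odd $k$, majority votes of $k$ half-spaces are iteratively learnable if and only if $k\le2d-3$.*

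We prove necessity here and sufficiency in Section 6.

*Proof of necessity.* By Theorem 3.6 it suffices to find two votes that differ in one point.

Let $t>d$. Take the units $[x_i\ge0]$ for $1\le i\le d$, the unit $[\sum_i x_i\le0]$, then $t-d-1$ constants $1$ and $s-1$ constants $0$. This vote computes $\{0\}$, and $\emptyset$ is a vote as well. The case $s>d$ follows by complementing the units and the output.

The remaining case is $t=s=d$. Let $H=[\sum_i x_i>0]$, and take the $d$ units $[x_i\ge0]$ together with $d-1$ copies of $H$. If $H(x)=1$, some coordinate is positive, so at least $d$ units are $1$. If $H(x)=0$, acceptance requires all coordinates to be nonnegative, which forces $x=0$. This vote computes $H\cup\{0\}$, while $2d-1$ copies of $H$ compute $H$. ∎

**Remark 5.4.** The class in [KKS20] excludes constant half-spaces. Corollary 5.3 holds under that convention too. For intersections this is Example 3.4, and unions follow by complementation.

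For majorities, write any nonzero $a\in\mathbb Z^d$ as a sum of $d$ independent integer vectors. The last construction then represents $\{x:a\cdot x>a\cdot v\}\cup\{v\}$ with $2d-1$ nonconstant units. Complementary pairs pad it to any larger odd size. Apply Lemma 3.3 with
$$A=[x_1>0],\qquad B=[2mx_1-x_2>m],\qquad v=(n,2mn-m,0,\dots,0),$$
and with $L=B\cup\{v\}$ and $L'=B$, choosing first $m$ and then $n$ large.

In the plane, the critical example is the majority of $[x_1\ge0]$, $[x_2\ge0]$ and $[x_1+x_2>0]$. Its first two units cannot be detected anywhere except at the origin. We will show that a vote satisfying the inequalities of Theorem 5.2 is too small to conceal a direction in this way. Twins of that size must therefore share $d$ units, and two of the shared units can be made to cancel on a hyperplane.

## 6. Proof for the Learnability of Small Votes in Arbitrary Dimension

Call a $(t,s)$-vote on $\mathbb R^d$ *small* if $t,s\le d$ and $k=t+s-1\le2d-2$. Up to and including Lemma 6.6, fix a small homogeneous vote $F$ without a period. Write $F=[S\ge t]$, where $S$ is the sum of its units.

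**Definition 6.1.** For a hyperplane $J$, let $S_J$ be the sum of the units it carries. We call $J$ *active* if $S_J$ is not constant. A point is *generic* if it lies on no active hyperplane, and *regular* if it lies on at most one.

For a regular point $x$ on an active hyperplane $J$, let $x^-$ and $x^+$ be nearby points on the two sides of $J$. We call $J$

- *visible* if, for some such $x$, the values $F(x^-),F(x),F(x^+)$ are not all equal;
- a *wall* if, for some such $x$, we have $F(x^-)\ne F(x^+)$.

The chambers of the visible hyperplanes are called *cells*.

Up to a constant, $S$ is the sum of the functions $S_J$ over active $J$. Since $F$ has no period, the active hyperplanes intersect in $\{0\}$.

**Lemma 6.2.** *There is a wall.*

*Proof.* Choose $d$ units with independent normals. At some generic point they are all $1$, and there $F=1$ because $t\le d$. At another they are all $0$, and there $F=0$ because $s\le d$. After a small perturbation of these points, the segment joining them consists of regular points. One of the hyperplanes it crosses is a wall. ∎

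Let $K$ be the intersection of the visible hyperplanes, and let $n=\dim K$. Our aim is to prove $n=0$.

Call an active hyperplane *transversal* if it does not contain $K$. Transversal hyperplanes are not visible. Let $\ell$ be the total number of units they carry, and let $R$ be the sum of these units. The cells and the function $T=S-R$ are invariant under translation by $K$. The transversal hyperplanes have no common nonzero point in $K$.

**Lemma 6.3.** *For every wall $W$ there are cells $P_0,P_1$ on opposite sides of $W$, and a nonempty relatively open set $Q\subseteq W$, such that:*

1. *$Q$ is invariant under translation by $K$;*
2. *$P_0\cup Q\cup P_1$ is open;*
3. *$F=i$ at all regular points of $P_i$, for $i=0,1$.*

*Proof.* We first show that $F$ is constant on the regular points of a cell. After a small perturbation, two generic points of the cell are joined by a segment of regular points. By convexity this segment crosses no visible hyperplane, so $F$ is constant along it. A regular point of the cell that is not generic lies on a hyperplane that is not visible, so it has the value of its generic neighbors.

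Now let $x$ witness that $W$ is a wall. Consider the open set of points lying strictly on the same side as $x$ of every other visible hyperplane. The hyperplane $W$ divides this set into the required $P_0$, $Q$ and $P_1$. ∎

The next two lemmas bound the cost of concealing $K$. The first says that a wall must outweigh the transversal units.

**Lemma 6.4.** *If $n\ge1$, every wall carries at least $2n-\ell+1$ units.*

*Proof.* There are $n$ units on transversal hyperplanes whose linear forms are independent on $K$. Choose $y\in K$, on no transversal hyperplane, at which they are all $1$. Then
$$R(y)\ge n,\qquad R(-y)=\ell-R(y)\le\ell-n .$$

Let $W$ be a wall, with $P_0,Q,P_1$ as in Lemma 6.3. Choose a regular point of $Q$ and nearby points $x_0\in P_0$ and $x_1\in P_1$. For large $N$, the points $x_0+Ny\in P_0$ and $x_1-Ny\in P_1$ are generic, and $R$ takes the values $R(y)$ and $R(-y)$ there. Therefore
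$$T(x_1)+R(-y)\ \ge\ t\ \ge\ T(x_0)+R(y)+1 .$$
This gives $T(x_1)-T(x_0)\ge2n-\ell+1$. The left side equals $S_W(x_1)-S_W(x_0)$, which is at most the number of units carried by $W$. ∎

The second says that walls with a single unit force additional transversal hyperplanes.

**Lemma 6.5.** *Suppose $n\ge1$ and exactly $j$ visible hyperplanes carry only one unit. Then $\ell\ge(j+1)n$.*

*Proof.* Let $W$ be visible and carry only the unit $h$. At a regular point $x\in W$, the value $S(x)$ equals $S(x^-)$ or $S(x^+)$. Hence $W$ is a wall. Take $P_0,Q,P_1$ from Lemma 6.3, and let $J$ be any transversal hyperplane.

We claim that a third active hyperplane contains $W\cap J$. Suppose not. Since $Q$ is $K$-invariant and $K\not\subseteq J$, the set $Q\cap J$ is nonempty. It is relatively open in $W\cap J$, so it contains a point $x$ on no active hyperplane other than $W$ and $J$. Near $x$ we have
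$$S=c+h+S_J$$
for an integer $c$.

Arbitrarily near $x$, each of $P_0$ and $P_1$ contains regular points on $J$ and on both sides of $J$. The unit $h$ is constant on each of these two cells. Thus every value $\beta$ of $S_J$ satisfies
$$c+h(P_0)+\beta<t\le c+h(P_1)+\beta .$$
This forces $\beta=t-c-1$. So $S_J$ is constant, although $J$ is active. The claim follows.

Let $J_W$ be such a third hyperplane. Then $J_W\cap J=W\cap J$. Since $K\subseteq W$ and $K\not\subseteq J$, we obtain
$$W=(J_W\cap J)+K .$$
Consequently $J_W$ is transversal, since otherwise it would equal $W$. The same identity shows that, for fixed $J$, different hyperplanes $W$ give different $J_W$. Finally, $J_W\cap K$ contains $W\cap J\cap K=J\cap K$. Both are hyperplanes of $K$, so they are equal.

Hence each hyperplane of $K$ of the form $J\cap K$ arises from at least $j+1$ transversal hyperplanes, namely $J$ and the $J_W$. There are at least $n$ such hyperplanes of $K$, because they intersect in $\{0\}$. Each transversal hyperplane carries a unit, so $\ell\ge(j+1)n$. ∎

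**Lemma 6.6.** *There are $d$ visible hyperplanes with independent normals.*

*Proof.* Suppose $n\ge1$. There are at least $d-n$ visible hyperplanes, and they carry none of the $\ell$ transversal units. Let $j$ be as in Lemma 6.5.

If $j=0$, every visible hyperplane carries at least two units. One of them is a wall by Lemma 6.2, so Lemma 6.4 gives
$$k\ge(2n-\ell+1)+2(d-n-1)+\ell=2d-1 .$$

If $j\ge1$, the visible hyperplanes carry at least $2(d-n)-j$ units. Lemma 6.5 gives
$$k\ge2(d-n)-j+(j+1)n=2d-1+(j-1)(n-1)\ge2d-1 .$$

Both cases contradict $k\le2d-2$. Hence $K=\{0\}$. ∎

**Theorem 6.7.** *For every $d\ge1$ and all $t,s\ge1$, no two small homogeneous $(t,s)$-votes on $\mathbb R^d$ are twins.*

*Proof.* We use induction on $d$. For $d=1$ there are no small votes. Let $d\ge2$, and suppose $F,F'$ are such twins, with $F(0)=1$ and $F'(0)=0$.

By Lemma 4.1 one of them has no period. By Lemma 6.6 it has $d$ visible hyperplanes with independent normals. A point witnessing visibility can be moved slightly within its hyperplane so that it is nonzero and lies on no other hyperplane of either network. This does not change the three values in Definition 6.1. Votes have monotone gates, so by Lemma 4.4 the twins share $d$ units with independent normals.

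Since $F(0)=1$, the vote $F$ has at most $s-1<d$ open units. Since $F'(0)=0$, the vote $F'$ has at most $t-1<d$ closed units. The shared units therefore include a closed unit $[a\cdot x\ge0]$ and an open unit $[b\cdot x>0]$. In particular, $t,s\ge2$.

As $a$ and $b$ are independent, $(a+b)\cdot x=0$ defines a hyperplane $Z$. On $Z$ we have
$$[a\cdot x\ge0]+[b\cdot x>0]=[a\cdot x\ge0]+[a\cdot x<0]=1 .$$
Identify $Z$ with $\mathbb R^{d-1}$ using a basis of integer vectors. Deleting these two units shows that the restrictions of $F$ and $F'$ to $Z$ are homogeneous $(t-1,s-1)$-votes. They are small in dimension $d-1$, and they are still twins. This contradicts the induction hypothesis. ∎

By Theorem 3.6, the class of $(t,s)$-votes is therefore iteratively learnable whenever $t,s\le d$ and $t+s\le2d-1$. This completes the proof of Theorem 5.2.
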